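# Log Canonical Thresholds and the Optimal Logarithmic Regret at Almost Every System in an Analytic Family of Linear Quadratic Regulators

Claude

*Autonomous unpublished manuscript*

Abstract— **We determine the optimal logarithmic regret for adaptive control of a fully observed linear quadratic regulator with Gaussian noise of known covariance. The plant belongs to a known compact family of stabilizable systems with an injective real analytic parametrization. Logarithmic expected regret at almost every system is possible exactly when the optimal gain is locally identifiable in closed loop at almost every system. In that case, the regret of one policy divided by ln T converges almost everywhere to the value of a semidefinite program. No policy with almost everywhere subpolynomial regret has a smaller upper limit on a set of positive measure. The program shows that rejecting a plant which mimics the true one requires information (1 + r/2 − λ) ln T, rather than the classical ln T. Here r is the rank of the Fisher information and λ is a real log canonical threshold. Examples show that no count of dimensions can replace λ.**

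## I. Introduction

There are two classical reasons for an adaptive controller to suffer logarithmic regret. The first is estimation. The optimal gain can only be learned at the rate $t^{-1/2}$, and Ziemann and Sandberg [1] used this to derive a Cramér-Rao bound for unbiased control of the linear quadratic regulator (LQR). The second is testing. A distant plant may behave exactly like the true one under optimal feedback, and Graves and Lai [2] showed that a good policy must collect information $\ln T$ against it. The authors of [1] contrast the two approaches. They ask for matching upper and lower bounds, and for precise conditions under which a Cramér-Rao bound is attainable.

This paper answers both questions at almost every system of a compact family of stabilizable plants. We assume state feedback, Gaussian noise of known covariance and an injective analytic parametrization. We do not assume unbiasedness, nonsingular Fisher information, transversality of any kind, or knowledge of a stabilizing controller.

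If the optimal gain is locally identifiable in closed loop almost everywhere, then the optimal regret is asymptotic to $\mathcal C(\theta)\ln T$, where

$$\mathcal C(\theta)=\min\Big\{\operatorname{tr}(SM):\ M\succeq M_0,\quad \tfrac12\operatorname{tr}(\Delta M\Delta^\top)\ge 1+\tfrac r2-\lambda(\theta,\theta')\ \text{ for every alias }\theta'\Big\}.$$

Here $S$ is the weight of an input error, $M_0$ is a Cramér-Rao matrix and $r$ is the rank of the Fisher information. An *alias* is a plant, outside a fixed null set, that mimics $\theta$ under the optimal feedback but has a different optimal gain. The matrix $\Delta$ is the difference of the two input matrices. Theorem 4.3 gives the lower bound, on the upper limit of $R_T/\ln T$, for all policies with almost everywhere subpolynomial regret. Theorem 5.5 gives a policy that attains it.

The term $r/2-\lambda$ appears in neither classical theory. By time $T$ a good controller has settled on one of about $T^{r/2}$ distinguishable closed loops. A single wrong plant may imitate $T^{r/2-\lambda}$ of them, and the total probability that it does so must stay below about $1/T$. The exponent $\lambda$ is the real log canonical threshold of the closed loop mismatch. It depends on the type of the singularity at the alias, and not only on dimensions. As a result, the optimal constant can be the maximum of the Cramér-Rao and Graves-Lai constants, their sum, or a value strictly in between (Examples 5.7 and 5.8).

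### A. Related Work

Sharp logarithmic laws for minimum variance control are due to Lai [3] and Guo [4]. For unstructured LQR the minimax rate is $\sqrt T$ [5], [6]. Polylogarithmic and logarithmic upper bounds hold when $B$ is known, or when $A$ is known and the optimal gain has full row rank [7], [8].

The closest recent results concern affine families. Liu [9] introduced controller identifiability and showed that it separates logarithmic from square-root local minimax regret. Vignola, Zeilinger and Lee [10] obtained $O(\ln^2T)$ regret under this condition with singular input penalties. Liu [11] classified minimax rates on fixed compact affine families, without a supplied stabilizer. These works determine rates rather than constants. Aliases do not occur in the logarithmic regime of a convex affine family (Remark 5.9).

The failure of identifiability in closed loop was studied in [12] and [13]. The testing bound originates with Lai and Robbins [14]. It is attained for finitely many control laws in [2] and for finitely many decisions in [15], where the required information is $\ln T$.

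Several of our tools are borrowed. Watanabe [16] showed that real log canonical thresholds govern marginal likelihoods. Counting distinguishable parameters to get bounds at almost every parameter is an idea of Rissanen [17]. Lemma 4.1 adapts the almost everywhere convolution theorem [18, Ch. 8], and Lemma 4.2 uses data processing as in [19]. The policy uses Bayesian embedding [20] and stabilization by switching [21].

## II. Problem Formulation

Consider the system

$$x_{t+1}=A(\theta)x_t+B(\theta)u_t+w_{t+1},\qquad x_0=w_0,\tag{1}$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and known stage cost $x^\top Qx+u^\top Ru$. The $w_t$ are independent $N(0,I)$. Any known positive definite covariance reduces to this case by a change of coordinates. The parameter $\theta\in\Theta$ is unknown. We assume the following throughout.

**(A1)** $\Theta$ is a disjoint union of finitely many compact boxes of dimension at most $d$, single points being allowed. The known map $\theta\mapsto(A,B)$ is injective on $\Theta$ and real analytic near each box.

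**(A2)** $Q\succ0$ and $R\succeq0$. For every $\theta$, the pair $(A,B)$ is stabilizable and $\ker R\cap\ker B=\{0\}$.

"Almost every" (a.e.) refers to Lebesgue measure, written $\operatorname{vol}$, on each box. A box that is a single point has mass one.

### A. Background and Notation

Under (A2) the Riccati equation has a unique stabilizing solution $P$, and $S=R+B^\top PB\succ0$ [10, Prop. 7]. Write

$$K=-S^{-1}B^\top PA,\qquad F=A+BK,\qquad \Gamma=F\Gamma F^\top+I$$

for the optimal gain, closed loop and stationary covariance. These are analytic in $\theta$ by the implicit function theorem. A prime marks evaluation at $\theta'$, and $\|\cdot\|$ is the Frobenius norm. The letter $c$ denotes a positive constant that may change from line to line.

With $L_i=\partial_iA+(\partial_iB)K$, define the Fisher information per sample, its rank and the Cramér-Rao matrix by

$$\mathcal I_{ij}=\operatorname{tr}(L_i\Gamma L_j^\top),\qquad r=\operatorname{rank}\mathcal I,\qquad M_0=\sum_{i,j}(\mathcal I^\dagger)_{ij}\,\partial_iK\,\Gamma\,\partial_jK^\top .$$

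Let $N_0$ consist of the boundaries of the boxes and the points where $r$ is not maximal on its box. By analyticity $N_0$ is closed and null. Off $N_0$, the matrix $M_0$ is continuous.

For two parameters put

$$G=A'+B'K-F,\qquad D(\theta,\theta')=\|G\|^2,\qquad \Delta=B'-B .$$

Let $e_t=u_t-Kx_t$. Under $\theta$, the log-likelihood ratio of $\theta'$ to $\theta$ at time $t$ is

$$\ell_t(\theta')=\sum_{s<t}\Big[w_{s+1}^\top(Gx_s+\Delta e_s)-\tfrac12|Gx_s+\Delta e_s|^2\Big].\tag{2}$$

We use three standard facts.

- **(F1)** A martingale with predictable variation $V_t$ is almost surely $o(V_t)+O(1)$.
- **(F2)** A martingale whose increments have bounded fourth moments is almost surely $o(\sqrt{t\ln t})$. Indeed, by the Burkholder and Doob inequalities, its maximum up to time $2^k$ exceeds $\epsilon\sqrt{k2^k}$ with probability $O(k^{-2})$.
- **(F3)** Near a point where a smooth map has rank at least $k$, preimages of $\delta$-balls have volume $O(\delta^k)$. For a submersion into $\mathbb R^k$ this order is exact.

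### B. Regret and Learning

A policy chooses $u_t$ as a function of $x_0,\dots,x_t$ and an independent random seed. Its regret is

$$R_T(\theta)=\mathbf E_\theta\sum_{t<T}e_t^\top Se_t .$$

By completion of squares, this is the excess cost over the optimal policy when the terminal weight is $P$, as in [6].

*Definition 2.1:* A policy is *consistent* if, for a.e. $\theta$, $R_T(\theta)=o(T^\epsilon)$ for every $\epsilon>0$.

This is weaker than the requirement in [2] and [14], which is imposed at every $\theta$.

*Definition 2.2 ([9]):* *Controller identifiability* (CI) holds at $\theta$ if $\ker\mathcal I\subset\ker dK$.

*Definition 2.3:* If $D(\theta,\theta')=0$, the *real log canonical threshold* of the pair is

$$\lambda(\theta,\theta')=\lim_{\delta\downarrow0}\ \liminf_{s\downarrow0}\ \frac{\ln\operatorname{vol}\{\vartheta:\ |\vartheta-\theta'|<\delta,\ D(\theta,\vartheta)\le s\}}{\ln s}.$$

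For example, a nondegenerate zero in $k$ variables has $\lambda=k/2$. A zero of order $2k$ in one variable has $\lambda=1/(2k)$.

*Problem 1:* Find, for a.e. $\theta$, the smallest value of $\limsup_T R_T(\theta)/\ln T$ among consistent policies, and a single policy that attains it.

## III. The Geometry of Closed Loop Mismatch

### A. Nearby Systems

Under CI, the part of the parameter that matters for control is locally $r$-dimensional.

*Lemma 3.1 (Local Coordinates):* Assume CI almost everywhere. Each $\theta_0\notin N_0$ has an open neighborhood $U$ and a submersion $\eta:U\to\mathbb R^r$ through which $K$ and $F$ factor analytically. For $\theta\in U$, the map $J[h]=dF[h]-B\,dK[h]$, with derivatives taken in $\eta$, is injective. Uniformly in $\theta\in U$,

$$A+BK(\bar\eta)-F(\bar\eta)=-J[\bar\eta-\eta]+O(|\bar\eta-\eta|^2).\tag{3}$$

In particular, $D(\theta,\theta')\asymp|\eta-\eta'|^2$ on $U\times U$. For $\theta$ in a compact subset of $U$ and $\theta'\notin U$,

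$$D(\theta,\theta')+\|\Delta\|^2\ge c.\tag{4}$$

*Proof:* The kernel of $\mathcal I$ varies continuously off $N_0$, so CI holds there. Since $\partial_iF=L_i+B\,\partial_iK$, we have $\ker d(K,F)=\ker dK\cap\ker\mathcal I=\ker\mathcal I$. The constant rank theorem gives $\eta$. As $L=J\circ d\eta$ has rank $r$, the map $J$ is injective.

The left side of (3) equals $F(\eta)-F(\bar\eta)+B(K(\bar\eta)-K(\eta))$, so (3) is Taylor's formula. It implies the claim on $D$ once $U$ is small. Finally, $G=0$ and $\Delta=0$ force $\theta'=\theta$ by injectivity, so (4) follows by compactness. ■

In these coordinates the information $\mathcal J[h,h]=\operatorname{tr}(J[h]\Gamma J[h]^\top)$ is nonsingular. The formula for $M_0$ holds with $\mathcal J^{-1}$ in place of $\mathcal I^\dagger$.

### B. Distant Systems

The other zeros of $D$ may be singular. We use Hironaka's resolution theorem in the following form [22], [16, Thm. 2.3].

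*Let $f$ be real analytic and not identically zero near a point of $\mathbb R^p$. There are a neighborhood $O$ of that point, an analytic manifold $W$ of dimension $p$, and a proper analytic map $g$ from $W$ onto $O$ that is an isomorphism over $\{f\ne0\}$. Near each point of $W$ there are coordinates in which $f\circ g$ and $\det dg$ are monomials times nonvanishing analytic functions.*

We apply it to $D$ as a function of both arguments.

*Lemma 3.2 (Spreading the Alternative):* There is a closed null set $N\supset N_0$ with the following property. Let $\theta_0,\theta_0'\notin N$ satisfy $D(\theta_0,\theta_0')=0$, put $\lambda=\lambda(\theta_0,\theta'_0)$, and let $V$ be a neighborhood of $\theta_0'$. Then $\lambda$ is rational. There are a neighborhood $U$ of $\theta_0$ and, for large $T$, probability densities $q_T(\theta,\cdot)$ on $V$, indexed by $\theta\in U$, such that

- (a) $D(\theta,\theta')\le c/T$ wherever $q_T(\theta,\theta')>0$;
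- (b) $q_T\le cT^\lambda$;
- (c) $\int_Uq_T(\theta,\theta')\,d\theta\le c$.

Moreover,

- (d) in every small neighborhood of $(\theta_0,\theta_0')$, the set $\{D\le s\}$ has volume $s^{\lambda+o(1)}$, and the zeros of $D$ project onto a neighborhood of $\theta_0'$.

*Proof:* If $D$ vanishes identically on a product of two boxes, then $\lambda=0$ there, and we take $q_T$ uniform on $V$.

Cover every other product by the interiors of finitely many compact sets, each lying in a neighborhood over which $D$ is resolved. Cover their preimages by the interiors of finitely many closed coordinate cubes in which the monomial forms hold. In each cube, restrict $g$ to each subspace obtained by setting some coordinates to zero, and compose with each of the two projections to $\Theta$. Let $N$ be the union of $N_0$ and the critical values of these finitely many maps. It is closed, and it is null by Sard's theorem.

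Let $p$ lie over $(\theta_0,\theta_0')$, and let $z$ collect the coordinates that vanish at $p$. By the choice of $N$, both projections are submersions at $p$ on $\{z=0\}$. We may therefore use coordinates $(\theta,y,z)$ near $p$, in which $g=(\theta,\varphi(\theta,y,z))$ and

$$D\circ g\asymp\prod_i|z_i|^{k_i},\qquad\Big|\det\frac{\partial\varphi}{\partial(y,z)}\Big|\asymp\prod_i|z_i|^{h_i}.$$

Let $\lambda_*$ be the least value of $(h_i+1)/k_i$ over all such $p$ and all $i$ with $k_i>0$. Only finitely many values occur.

By properness, finitely many of these patches cover the preimage of a neighborhood of $(\theta_0,\theta'_0)$. For $0<\alpha<\lambda_*$, the function $\prod|z_i|^{h_i-\alpha k_i}$ is integrable on each patch. Markov's inequality then gives, uniformly for $\theta$ near $\theta_0$,

$$\operatorname{vol}\{\theta'\text{ near }\theta_0':D(\theta,\theta')\le s\}\le c_\alpha s^\alpha.\tag{5}$$

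Now take $p$ and $i$ attaining $\lambda_*$. Draw $y$ uniformly from a small cube, and each $z_j$ with $j\neq i$ uniformly from a small interval close to zero but bounded away from it. Draw $z_i$ uniformly from $[T^{-1/k_i},2T^{-1/k_i}]$. Let $q_T(\theta,\cdot)$ be the density of $\varphi(\theta,y,z)$.

On the support, $0<D\le c/T$, which gives (a). It also shows that $\varphi(\theta,\cdot)$ is injective there. Its Jacobian is at least $cT^{-h_i/k_i}$, which gives (b) with exponent $\lambda_*$.

Because the second projection is a submersion on $\{z=0\}$, the functions $(\varphi,z)$ form part of a chart at $p$. Thus, for fixed small $z$, the image under $\varphi$ of Lebesgue measure in $(\theta,y)$ has a density bounded uniformly in $z$. This gives (c). The same submersion gives the last claim in (d).

By (a) and (b), the set $\{\theta'\in V:D(\theta,\theta')\le c/T\}$ has volume at least $T^{-\lambda_*}/c$. Together with (5), this proves $\lambda=\lambda_*$ and the rest of (d). ■

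### C. The Program

*Definition 3.3:* An *alias* of $\theta\notin N$ is a parameter $\theta'\notin N$ with $D(\theta,\theta')=0$ and $K'\ne K$. If CI fails at $\theta$, put $\mathcal C(\theta)=\infty$. Otherwise, put

$$\mathcal C(\theta)=\inf\Big\{\operatorname{tr}(SM):\ M\succeq M_0,\quad\tfrac12\operatorname{tr}(\Delta M\Delta^\top)\ge1+\tfrac r2-\lambda(\theta,\theta')\ \text{ for all aliases }\theta'\Big\}.\tag{6}$$

There may be infinitely many constraints. For comparison, define the Cramér-Rao and Graves-Lai constants

$$\mathcal C_0=\operatorname{tr}(SM_0),\qquad\mathcal C_1=\inf\{\operatorname{tr}(SM):M\succeq0,\ \tfrac12\operatorname{tr}(\Delta M\Delta^\top)\ge1\text{ for all aliases}\}.$$

*Proposition 3.4:* Assume CI almost everywhere. Off $N$, the infimum in (6) is attained, $\mathcal C$ is locally bounded, and

$$\max(\mathcal C_0,\mathcal C_1)\le\mathcal C\le\mathcal C_0+\mathcal C_1 .$$

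*Proof:* By Lemma 3.1, a parameter in $U$ has no alias in $U$. Hence $\|\Delta\|^2\ge c$ for its aliases, locally uniformly, by (4). So $M_0+aI$ is feasible for a locally bounded $a$. As $S\succ0$, the first two claims follow.

For the inequalities it suffices to show that every alias satisfies

$$0\le \tfrac r2-\lambda\le\tfrac12\operatorname{tr}(\Delta M_0\Delta^\top).$$

By Lemma 3.2(d), every second argument near $\theta'$ is paired by a zero of $D$ with some first argument near $\theta$. The first argument enters $G$ only through $\eta$. By (F3), the set $\{D\le s\}$ thus has volume at least $cs^{r/2}$, so $\lambda\le r/2$.

Next, the derivative of $G$ in $\eta$ is $\Delta\,dK-J$. If its kernel has dimension $k$, then (F3) gives $\lambda\ge(r-k)/2$. Choose a $\mathcal J$-orthonormal basis $(h_i)$ whose first $k$ vectors lie in this kernel. Then

$$\operatorname{tr}(\Delta M_0\Delta^\top)=\sum_i\|\Delta\,dK[h_i]\,\Gamma^{1/2}\|^2\ge k\ge r-2\lambda.\qquad■$$

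## IV. Fundamental Limitations

We show that the normalized input error energy of a consistent policy must satisfy both constraints of (6). For a set $E$ of positive measure in one box, $\mathbf E$ denotes expectation with $\theta$ uniform on $E$, and

$$\bar M_T=\frac1{\ln T}\,\mathbf E\sum_{t<T}e_te_t^\top .$$

Let $\tilde x_t$ be the optimal trajectory driven by the same noise. Since $x_t-\tilde x_t=\sum_{s<t}F^{t-1-s}Be_s$ and $F$ is stable,

$$\mathbf E_\theta\sum_{t\le T}|x_t-\tilde x_t|^2\le cR_T(\theta).\tag{7}$$

### A. Estimation

*Lemma 4.1 (Estimation Constraint):* Suppose that $R_t(\theta)\le t^{1/4}$ for all $\theta\in E$ and all $t\ge t_0$. Then

$$\liminf_T v^\top\bar M_Tv\ge\mathbf E\,v^\top M_0v\qquad\text{for every }v\in\mathbb R^m .$$

If the left side is finite for every $v$, then CI holds a.e. on $E$.

*Proof:* Call $t$ good if $\mathbf E|x_t-\tilde x_t|^2\le t^{-1/4}$. By (7), only $O(\sqrt T)$ times up to $T$ are not good, so their reciprocals have a finite sum. Put $Y_t=\sqrt t\,v^\top e_t$. It suffices to consider a sequence of good times along which $\mathbf EY_t^2$ has a finite limit. We show that this limit is at least $\mathbf Ev^\top M_0v$, and that $v^\top dK$ vanishes on $\ker\mathcal I$ for a.e. $\theta\in E$.

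Let $Z_t$ have entries $t^{-1/2}\sum_{s<t}w_{s+1}^\top L_i\tilde x_s$. Given $\theta$, it converges in law to $N(0,\mathcal I)$ by the martingale central limit theorem. For fixed $h$, (2) and (7) give

$$\ell_t(\theta+h/\sqrt t)=h^\top Z_t-\tfrac12h^\top\mathcal Ih+o_P(1).$$

The likelihood ratios and their limit in law have mean one, so they are uniformly integrable.

Pass to a subsequence along which $(Y_t,x_t,Z_t,\theta)$ converges in law to $(Y,x,Z,\theta)$. Given $\theta$, the vector $x$ is $N(0,\Gamma)$. For bounded Lipschitz $\phi$, the functions $\theta\mapsto\mathbf E_\theta\phi(Y_t,x_t,\theta)$ are uniformly bounded. Translation is continuous in $L^1$, so shifting their argument by $h/\sqrt t$ changes their average over $E$ by $o(1)$. Write the shifted expectation with the likelihood ratio and pass to the limit. With $p_i=v^\top\partial_iK\,x$, this yields

$$\mathbf E\big[\phi(Y-h^\top p,x,\theta)\,e^{h^\top Z-h^\top\mathcal Ih/2}\big]=\mathbf E\,\phi(Y,x,\theta).$$

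Taking $\phi$ independent of its first argument shows that $Z$ is $N(0,\mathcal I)$ given $(x,\theta)$. Next take $\phi=k\tanh(y/k)\phi_0(x,\theta)$, differentiate at $h=0$, and let $k\to\infty$. As $\mathbf EY^2<\infty$ by Fatou's lemma, we obtain $\mathbf E[ZY\mid x,\theta]=p$.

Hence $p$ lies almost surely in the range of $\mathcal I$. Since $\Gamma\succ0$, this is the claim about $v^\top dK$. Moreover, $\mathbf E[Y^2\mid x,\theta]\ge p^\top\mathcal I^\dagger p$ by the Cauchy-Schwarz inequality. The right side has mean $\mathbf Ev^\top M_0v$, and Fatou's lemma completes the proof. ■

### B. Testing

The classical argument compares one parameter with one alternative. We randomize both, and use the fact that a given data set fits few values of $\theta$.

*Lemma 4.2 (Testing Constraint):* Let the policy be consistent. Let $\theta_0'$ be an alias of $\theta_0\notin N$, with input difference $\Delta_0$, and let $\epsilon>0$. Then $\theta_0$ has a neighborhood $U$ with the following property. If $E\subset U$ and $\sup_ER_T=O(\ln T)$ along a sequence of horizons, then along that sequence

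$$\tfrac12\operatorname{tr}(\Delta_0\bar M_T\Delta_0^\top)+\epsilon\operatorname{tr}\bar M_T\ge1+\tfrac r2-\lambda(\theta_0,\theta_0')-\epsilon-o(1).$$

*Proof:* Take $U$, $V$ and $q_T$ from Lemma 3.2. Choose the neighborhoods so small that $K(U)$ and $K(V)$ are a positive distance apart, and that $\|\Delta^\top\Delta-\Delta_0^\top\Delta_0\|\le2\epsilon$ on $U\times V$.

Draw $\theta$ uniformly from $E$ and then $\theta'$ from $q_T(\theta,\cdot)$. Let $\mathbf P$ and $\mathbf P'$ be the joint laws of $(\theta,\theta',\text{data})$ when the data up to time $T$ come from $\theta$ and from $\theta'$, respectively. By (a) and (7), $\mathbf E\sum_{t<T}|Gx_t|^2=O(1)$. Therefore (2) gives

$$\mathrm{KL}(\mathbf P\Vert\mathbf P')\le\Big(\tfrac12\operatorname{tr}(\Delta_0\bar M_T\Delta_0^\top)+\epsilon\operatorname{tr}\bar M_T+o(1)\Big)\ln T.\tag{8}$$

Let $X=\sum_{t<T}x_tx_t^\top$. Let $\hat K$ and $\hat F$ be the least squares coefficients of $u_t$ and $x_{t+1}$ on $x_t$. Define

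$$\mathcal E=\Big\{X\succeq\tfrac T2I,\quad\|\hat K-K\|+\|\hat F-F\|\le\tfrac{\ln T}{\sqrt T},\quad R_T(\theta')\le T^\epsilon\Big\}.$$

Under $\mathbf P$, (7) gives $X/T\to\Gamma\succeq I$ in probability. Also

$$\|\hat K-K\|^2\le\frac{\sum_{t<T}|e_t|^2}{\lambda_{\min}(X)},\qquad\hat F-F=B(\hat K-K)+O_P(T^{-1/2}).$$

By consistency, $\operatorname{vol}\{R_T>T^\epsilon\}\to0$, and by (c) the density of $\theta'$ is bounded uniformly in $T$. Thus $\mathbf P(\mathcal E)\to1$.

To bound $\mathbf P'(\mathcal E)$, apply (b) and integrate over $\theta$ first. The map $(K,F)$ has rank at least $r$ at $\theta_0$, because $\ker d(K,F)\subset\ker\mathcal I$. By (F3), for fixed data the values of $\theta$ allowed by $\mathcal E$ have volume at most $cT^{-r/2}\ln^rT$.

There are no such values unless $X\succeq TI/2$ and $\|\hat K-K'\|\ge c$. In that case, by orthogonality of least squares residuals,

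$$\sum_{t<T}|u_t-K'x_t|^2\ge\|(\hat K-K')X^{1/2}\|^2\ge cT.$$

If $R_T(\theta')\le T^\epsilon$, this has probability at most $cT^{\epsilon-1}$ under $\theta'$, by Markov's inequality. Altogether,

$$\mathbf P'(\mathcal E)\le c\,T^{\lambda}\cdot T^{-r/2}\ln^rT\cdot T^{\epsilon-1}.$$

Combine this with (8) and the data processing bound $\mathrm{KL}(\mathbf P\Vert\mathbf P')\ge\mathbf P(\mathcal E)\ln(1/\mathbf P'(\mathcal E))-\ln2$. ■

*Theorem 4.3:* Assume (A1) and (A2). For every consistent policy and every sequence $T_k\to\infty$,

$$\limsup_{k\to\infty}\frac{R_{T_k}(\theta)}{\ln T_k}\ge\mathcal C(\theta)\qquad\text{for a.e. }\theta .$$

*Proof:* Fix a box, a rational $a>0$ and an integer $t_0$. Let $E_*$ be the set of $\theta\notin N$ in that box with $R_t\le t^{1/4}$ for all $t\ge t_0$ and $R_{T_k}\le a\ln T_k$ for all $T_k\ge t_0$. There are countably many such sets, so it suffices to show that $\mathcal C\le a$ a.e. on $E_*$.

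By Lemma 4.1, CI holds at a.e. $\theta_0\in E_*$. Also, for a.e. $\theta_0\in E_*$, all the sets $E_\delta=\{\theta\in E_*:|\theta-\theta_0|<\delta\}$ have positive measure. Fix a $\theta_0$ with both properties.

Let $M_\delta$ be a limit point of the bounded sequence $\bar M_{T_k}$ formed with $E_\delta$, and let $M$ be a limit point of $M_\delta$ as $\delta\to0$. By continuity, $\operatorname{tr}(S(\theta_0)M)\le a$. Lemma 4.1 gives $M\succeq M_0(\theta_0)$. Lemma 4.2, with $\epsilon\to0$, shows that $M$ satisfies the constraint of every alias of $\theta_0$. Hence $\mathcal C(\theta_0)\le a$. ■

## V. Attaining the Bound

In this section CI holds almost everywhere. We first construct a prior. We then give a policy that is almost surely optimal on a small ball, and finally restart it so that it is optimal in expectation on all of $\Theta$, up to a null set.

### A. A Prior

For fixed $M$, the largest violation of the testing constraints in (6) is a supremum of a Borel function over a section of a Borel set. It is therefore Lebesgue measurable in $\theta$, and it is Lipschitz in $M$. By measurable selection there is a Borel function $M(\theta)\succeq M_0$, locally bounded off $N$, that solves (6) for a.e. $\theta$. Put

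$$\Xi=M-M_0,\qquad\iota(\theta,\theta')=\tfrac12\operatorname{tr}(\Delta M(\theta)\Delta^\top).$$

Take a locally finite cover of $\Theta\setminus N$ by neighborhoods as in Lemma 3.1. It gives a Borel function $b\ge1$ such that each $\theta^*\notin N$ has a neighborhood on which

$$\|K'-K(\theta^*)\|^2\le b(\theta')D(\theta^*,\theta').\tag{9}$$

Define

$$\mathcal B_t(\theta)=\{\theta'\notin N:\|K'-K\|^2>4(d+2)\,b(\theta')\,t^{-1}\ln t\}.$$

*Lemma 5.1 (Mass of Wrong Gains):* There is a probability density $\rho$, bounded below on compact subsets of $\Theta\setminus N$, with the following property. For a.e. $\theta$ there is $c>0$ such that, uniformly in $a\ge0$,

$$\int_{\mathcal B_t(\theta)}e^{-tD/4-\iota\ln t-a\|\Delta\|^2/2}\,\rho(\theta')\,d\theta'\le t^{-1-r/2+o(1)}e^{-ca}+O(t^{-d-2}).$$

*Proof:* Let $\Theta_k$ be compact sets whose interiors increase to $\Theta\setminus N$. Let $H_k(\theta,t)$ be the integral with $a=0$ and with $1_{\Theta_k}$ in place of $\rho$. Fix $\epsilon>0$. Each $\theta^*\in\Theta_k$ is of one of three types.

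1. $D(\theta,\theta^*)>0$. A neighborhood of $\theta^*$ contributes an exponentially small amount.
2. $D(\theta,\theta^*)=0$ and $K(\theta^*)=K$. Then $F(\theta^*)=F$, so $D(\theta,\cdot)=D(\theta^*,\cdot)$. By (9), the integrand is at most $t^{-d-2}$ on $\mathcal B_t$ near $\theta^*$.
3. $\theta^*$ is an alias. By Definition 2.3 and the continuity of $\iota$, a neighborhood contributes $O(t^{-\iota-\lambda+\epsilon})$. By (6), this is $O(t^{-1-r/2+\epsilon})$.

By compactness, $H_k\le t^{-1-r/2+o(1)}$. In particular, $Y_k(\theta)=\sup_{t\ge2}t^{1+r/2-1/k}H_k(\theta,t)$ is finite a.e. Choose $0<c_k\le2^{-k}$ with $\operatorname{vol}\{c_kY_k>2^{-k}\}\le2^{-k}$. By Borel-Cantelli, $\sum c_kY_k<\infty$ a.e.

Let $\rho$ be proportional to $\sum c_k1_{\Theta_k}$. For every $k_0$,

$$\sum_kc_kH_k\le\sum_{k<k_0}c_kH_k+t^{-1-r/2+1/k_0}\sum_kc_kY_k ,$$

which proves the bound $t^{-1-r/2+o(1)}$ for $a=0$.

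For general $a$, note that $\theta$ itself is of the second type, so a neighborhood of it contributes $O(t^{-d-2})$. Outside that neighborhood, (4) shows that either $D$ or $\|\Delta\|^2$ is bounded below. The first part is exponentially small, and the second gains the factor $e^{-ca}$. ■

### B. A Local Policy

Cover $\Theta\setminus N$ by countably many small open balls $U$. Each has compact closure in $\Theta\setminus N$ and in a neighborhood from Lemma 3.1. Let $\mathcal H$ be a small closed ball containing $\eta(U)$ in its interior. We take both so small that the matrices $A+BK(\bar\eta)$, for $\theta\in U$ and $\bar\eta\in\mathcal H$, are uniform contractions in a common norm. One more smallness condition appears in Step 1 below.

For $\theta\in U$ and an $n\times n$ matrix $Y$, put

$$W_\theta[Y]=\mathcal J^{-1}\big(\operatorname{tr}(J_i^\top Y)\big)_{i\le r},$$

where $J_i$ is the value of $J$ on the $i$th basis vector. Then $W_\theta[J[h]\Gamma]=h$. For independent $w\sim N(0,I)$ and $x\sim N(0,\Gamma)$, the vector $W_\theta[wx^\top]$ has covariance $\mathcal J^{-1}$.

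In this subsection the initial state has law $\mu=N(0,2I)$, and $\pi_t$ is the posterior at time $t$ under the prior $\rho$. The local policy for $U$ is $u_t=\hat K_tx_t+v_t$, with the following components.

**Gain.** Let $t_j=j^3$, $I_j=[t_j,t_{j+1})$ and $n_j=t_{j+1}-t_j$. On $I_j$ use $\hat K_t=K(\bar\eta_j)$, where $\bar\eta_j$ is the projection of $\hat\eta_j$ onto $\mathcal H$. Starting from any $\hat\eta_0$, update by

$$t_{j+1}\hat\eta_{j+1}=t_j\hat\eta_j+n_j\bar\eta_j+\hat W_j\Big[\sum_{t\in I_j}(x_{t+1}-F(\bar\eta_j)x_t)x_t^\top\Big].\tag{10}$$

Here $\hat W_j$ is the mean of $W_\theta$ under $\pi_{t_j}(\cdot\mid U)$.

**Monitor.** Put $\Lambda_U=\sup_U[2(\operatorname{tr}M_0+1)+8(d+2)(\operatorname{tr}\Gamma+1)]$, and

$$\mathcal O_t=\Big\{\theta':\sum_{s\le t}|(\hat K_s-K')x_s|^2>\Lambda_Ub(\theta')\ln(t+2)\Big\},\qquad g_t=\int_{\mathcal O_t}|(\hat K_t-K')x_t|^2\,\pi_t(d\theta').$$

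Thus $g_t$ is the posterior loss on those parameters whose logarithmic budget is exhausted.

**Probes.** Let the $\xi_t$ be independent and uniform on $\{\pm1\}^m$, and let $\hat\Xi_t$ be the mean of $\Xi$ under $\pi_t(\cdot\mid U)$.

- At a *scheduled* time $t=\lceil e^k\rceil$, set $v_t=\xi_t$ if $k$ is a perfect square, and $v_t=\hat\Xi_t^{1/2}\xi_t$ otherwise. The former are called *pilot* times.
- At any other time $t\ge2$, raise an *alarm* and set $v_t=\xi_t$ if $g_t>1/(t\ln^2t)$ and $a_t+1\le\ln t$. Here $a_t$ is the number of earlier alarms.
- In all remaining cases, $v_t=0$.

The $k$th alarm cannot occur before time $e^k$. Hence $\sum_{s\le t}|v_s|^2\le c_U\ln(t+2)$ always.

Let $\Omega$ be the event that $\hat K_t$ has a limit $K_\infty$, that $(\hat K_t-K_\infty)x_t\to0$, and that $t^{-1}\sum_{s<t}x_sx_s^\top$ has a positive definite limit.

*Lemma 5.2 (Identification):* There is a function $\theta_\infty$ of the data such that, for every $\theta\in\Theta$, we have $\theta_\infty=\theta$ almost surely on $\Omega$.

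*Proof:* On $\Omega$ we have $x_{t+1}=F_\infty x_t+Bv_t+w_{t+1}+o(1)$, where $F_\infty=A+BK_\infty$. By (F1), the least squares coefficient of $x_{t+1}$ on $x_t$ tends to $F_\infty$. By the law of large numbers, the average of $(x_{t+1}-F_\infty x_t)\xi_t^\top$ over the pilot times tends to $B$. These limits determine $A$, and hence $\theta$. ■

*Lemma 5.3 (Efficient Estimation):* For a.e. $\theta\in U$, almost surely, $\Omega$ holds with limiting covariance $\Gamma$, and $\hat K_t-K=o(\sqrt{t^{-1}\ln t})$. Moreover,

$$\sum_{s<t}(\hat K_s-K)x_sx_s^\top(\hat K_s-K)^\top=(M_0+o(1))\ln t,\qquad\sum_{s<t}e_se_s^\top=(M+o(1))\ln t+a_tI.\tag{11}$$

*Proof: Step 1: the rate.* By uniform contraction, $x_t$ has bounded moments of all orders and $|x_t|=O(\sqrt{\ln t})$ almost surely. Put

$$F_j=A+BK(\bar\eta_j),\qquad\hat\Gamma_j=n_j^{-1}\sum_{t\in I_j}x_tx_t^\top .$$

Sum $x_{t+1}x_{t+1}^\top$ over $I_j$. By (F2), and since $n_j\asymp t_j^{2/3}$,

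$$\hat\Gamma_j=F_j\hat\Gamma_jF_j^\top+I+o(1).\tag{12}$$

Let $\delta_j=\bar\eta_j-\eta$ and $\hat\delta_j=\hat\eta_j-\eta$, so that $|\delta_j|\le|\hat\delta_j|$. The update (10) reads

$$t_{j+1}\hat\delta_{j+1}=t_j\hat\delta_j+\zeta_j+n_j\varepsilon_j+\beta_j,\tag{13}$$

where

$$\zeta_j=\hat W_j\Big[\sum_{I_j}w_{t+1}x_t^\top\Big],\quad\varepsilon_j=\delta_j+\hat W_j\big[(F_j-F(\bar\eta_j))\hat\Gamma_j\big],\quad\beta_j=\hat W_j\Big[\sum_{I_j}Bv_tx_t^\top\Big].$$

By (3) and the identity $W_\theta[J[h]\Gamma]=h$, for large $j$,

$$|\varepsilon_j|\le c\big(\|\hat W_j-W_\theta\|+\|\hat\Gamma_j-\Gamma\|+|\delta_j|\big)|\delta_j|.\tag{14}$$

In view of (12), we can choose $U$ and $\mathcal H$ so small that $|\varepsilon_j|\le|\delta_j|/4$ for all large $j$. Sum (13), using (F2) for the $\zeta_i$ and the bound $\sum_{i<j}|\beta_i|=O(\ln^2t_j)$. This gives

$$t_j|\hat\delta_j|\le\tfrac14\sum_{i<j}n_i|\hat\delta_i|+o\big(\sqrt{t_j\ln t_j}\big).$$

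Put $y_j=|\hat\delta_j|\sqrt{t_j/\ln t_j}$. Since $\sum_{1\le i<j}n_i\sqrt{\ln t_i/t_i}\sim2\sqrt{t_j\ln t_j}$, the sequence $y_j$ is bounded, and then $\limsup y_j\le\frac12\limsup y_j$. Hence $y_j\to0$.

It follows that the projection is eventually inactive, that $\hat\Gamma_j\to\Gamma$, and that $\Omega$ holds.

*Step 2: the design.* By Step 1 and Lemma 5.2, $\theta$ is almost surely a function of the data under the prior $\rho$ conditioned on $U$. By martingale convergence, $\hat W_j\to W_\theta$ and $\hat\Xi_t\to\Xi$ almost surely, for a.e. $\theta\in U$. Now (14) gives $\varepsilon_j=o(|\delta_j|)$.

*Step 3: the constant.* Put $\chi_j=\zeta_j+n_j\varepsilon_j+\beta_j$ and $\sigma_k=\sum_{j<k}n_j|\delta_j|^2$. For large $j$, (13) yields

$$t_{j+1}\delta_{j+1}\delta_{j+1}^\top-t_j\delta_j\delta_j^\top=\frac{t_j}{t_{j+1}}\big(-n_j\delta_j\delta_j^\top+\delta_j\chi_j^\top+\chi_j\delta_j^\top\big)+\frac{\chi_j\chi_j^\top}{t_{j+1}} .$$

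Sum over $j<k$. The left side is $o(\ln t_k)$ by Step 1. The terms in $\delta_j\zeta_j^\top$ sum to $o(\sigma_k)+O(1)$ by (F1). The terms in $n_j\delta_j\varepsilon_j^\top$ and $n_j^2\varepsilon_j\varepsilon_j^\top/t_{j+1}$ do so by Step 2. The series $\sum|\delta_j||\beta_j|$ and $\sum|\beta_j|^2/t_{j+1}$ converge.

The predictable variation accumulated by $\zeta_j$ over its block is $n_j(\mathcal J^{-1}+o(1))$. Its difference from $\zeta_j\zeta_j^\top$ is a martingale difference with second moment $O(n_j^2)$. Since $\sum n_j^2/t_{j+1}^2<\infty$,

$$\sum_{j<k}\zeta_j\zeta_j^\top/t_{j+1}=(\mathcal J^{-1}+o(1))\ln t_k .$$

The remaining cross terms are $o(\sigma_k+\ln t_k)$ by the Cauchy-Schwarz inequality. Therefore

$$\sum_{j<k}n_j\delta_j\delta_j^\top=\mathcal J^{-1}\ln t_k+o(\sigma_k+\ln t_k).$$

Taking traces shows that $\sigma_k=O(\ln t_k)$. As $K(\bar\eta_j)-K=dK[\delta_j]+O(|\delta_j|^2)$ and $\hat\Gamma_j\to\Gamma$, the first half of (11) follows at block ends. By monotonicity it holds for all $t$.

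By (F1) and Step 2, $\sum_{s<t}v_sv_s^\top=(\Xi+o(1))\ln t+a_tI$. The cross terms between $v_s$ and $(\hat K_s-K)x_s$ are summable, because the probe times grow exponentially. This gives the second half of (11). ■

*Lemma 5.4 (Few Alarms):* For a.e. $\theta\in U$, almost surely, $a_t=o(\ln t)$ and $\sum_tg_t<\infty$. Consequently,

$$\sum_{s<t}e_s^\top Se_s=(\mathcal C(\theta)+o(1))\ln t .$$

*Proof:* By Lemma 5.3, (F1) and (F2), the sums $\sum x_se_s^\top$ and $\sum w_{s+1}x_s^\top$ are $o(\sqrt{t\ln t})$, and $\sum w_{s+1}e_s^\top=o(\ln t)$. Insert these bounds and (11) into (2). Since $\Delta$ is bounded, we get, uniformly in $\theta'$,

$$\ell_t(\theta')=-\tfrac t2\operatorname{tr}(G\Gamma G^\top)-\iota\ln t-\tfrac12a_t\|\Delta\|^2+o(tD+\ln t).\tag{15}$$

Fix a small $\epsilon$. The parameters with $|\theta'-\theta|\le\epsilon$ and $|\eta'-\eta|\le t^{-1/2}$ have prior mass at least $c_\epsilon t^{-r/2}$, by (F3). For them, $\ell_t\ge-(c\epsilon^2+o(1))\ln t$. Hence $\int e^{\ell_t}\rho\ge t^{-r/2-o(1)}$.

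By (11) and the choice of $\Lambda_U$, we have $\mathcal O_t\subset\mathcal B_t(\theta)$ for large $t$. Since $\Gamma\succeq I$, (15) and Lemma 5.1 give

$$g_t\le c|x_t|^2\,\pi_t(\mathcal B_t(\theta))\le t^{-1+o(1)}e^{-ca_t}+t^{-2+o(1)}.$$

So for large $t$ there is no alarm while $a_t\ge\epsilon\ln t$. This proves $a_t=o(\ln t)$.

The cap on alarms is therefore eventually inactive, and $g_t\le1/(t\ln^2t)$ except at scheduled and alarm times. At those times $g_t\le t^{-1/2}$ eventually, which is summable because they grow exponentially. The last claim follows from (11). ■

### C. Stopping and Restarting

We first describe a *reset*. It brings any state $x$ into a fixed ball, with expected total $\sum|e_t|^2$ at most $c(1+|x|^2)$ for every $\theta$.

By compactness, there are gains $K_1,\dots,K_q$ and a period $H$ such that each $\theta$ has an index $j_*$ with $\|(A+BK_{j_*})^H\|\le1/4$. Hold a gain for $H$ steps. Keep it if $|x|$ has at least halved, and otherwise pass to the next gain cyclically.

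To bound the cost, let $\gamma\ge1$ bound all the norms $\|(A+BK_j)^H\|$. Put $V=(2\gamma)^i|x|$, where $i$ is the number of switches needed to reach $j_*$. Let $\omega$ be the noise accumulated over one period, and $V^+$ the next value of $V$.

- If the gain is kept, then $V^+\le V/2$.
- If it is switched with $i\ge1$, then $V^+\le V/2+c|\omega|$.
- If it is switched with $i=0$, then $|x|\le4|\omega|$, so $V^+\le c|\omega|$.

Hence the conditional mean of $(V^+)^2$ is at most $V^2/2+c_1$, for some $c_1\ge1$. Stop when a period begins with $|x|^2\le4c_1$. Until then the conditional mean is at most $3V^2/4$, and each period costs at most $cV^2$ in expectation. This proves the claim.

The global policy repeats the following cycle.

1. Reset, and then apply $u=0$ for one step.
2. Draw a ball $U$ of the cover and an integer $\nu\ge1$. The probabilities $p_{U,\nu}>0$ are fixed and satisfy $\sum p_{U,\nu}(\Lambda_U+c_U+\nu)<\infty$.
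3. Forget the past, restart the clock and run the local policy for $U$. Stop, before applying the input, at the first time $\tau$ at which $\sum_{s\le\tau}g_s>\nu$ or $\pi_\tau(U)<1/\nu$.

*Theorem 5.5:* Assume (A1), (A2) and CI almost everywhere. The global policy satisfies

$$\lim_{T\to\infty}\frac{R_T(\theta)}{\ln T}=\mathcal C(\theta)<\infty\qquad\text{for a.e. }\theta .$$

*Proof:* After stage 1 the state is $N(Ax,I)$, with $x$ in a fixed ball. Its law is at most $c\mu$, and on the unit ball it is at least $\mu/c$. It therefore suffices to prove the next three claims for a run started from $\mu$.

*A run can last forever.* Fix $U$. Under the prior $\rho$, the martingale $\pi_t(U)$ converges to $\pi_\infty(U)$, which is almost surely positive on $\{\theta\in U\}$. Each $\pi_t(U)$ is also positive. With Lemma 5.4, this gives $\mathbf P_\theta(\tau=\infty)\to1$ as $\nu\to\infty$, for a.e. $\theta\in U$. Hence, for a.e. $\theta$, each cycle is the last one with conditional probability at least some $p(\theta)>0$.

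*A run that lasts forever is optimal.* The event $\Omega\cap\{\theta_\infty\in U\}$ depends only on the data, and it holds almost surely when $\theta\in U$. So $\pi_\infty(U)=0$ almost surely outside it. On $\{\tau=\infty\}$ we have $\pi_\infty(U)\ge1/\nu$. Thus the event holds, and $\theta=\theta_\infty\in U$ by Lemma 5.2. For a.e. $\theta$, Lemma 5.4 therefore applies almost surely to every run that never stops.

*Every cycle has an integrable logarithmic envelope.* Put

$$X=\sum_{t<\tau}|(\hat K_t-K)x_t|^2\,1\{\theta\in\mathcal O_t\}.$$

The event $\{t<\tau\}$ is known at time $t$. So under the prior, $X$ has the same mean as $\sum_{t<\tau}g_t$, which is at most $\nu$.

The steps with $\theta\notin\mathcal O_t$ contribute at most the budget at the last of them. Hence

$$Y:=\sup_T\frac{\sum_{t<\tau\wedge T}|e_t|^2}{\ln(T+2)}\le c\big(\Lambda_Ub(\theta)+c_U+X\big).$$

By the choice of $p_{U,\nu}$, the variable $Y$ has finite mean for a.e. $\theta$, including the randomness of $(U,\nu)$.

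The stage 1 that follows the run matters only for horizons beyond $\tau$, and its expected cost is at most $c(1+|x_\tau|^2)$. Stability of $F$ gives

$$\frac{|x_\tau|^2}{\ln(\tau+2)}\le c\Big(|x_0|^2+Y+\sup_{t\ge1}\frac{|w_t|^2}{\ln(t+2)}\Big),$$

which is integrable. Thus the loss of a run and the following stage 1, up to any time $T$, is at most $\ln(T+2)$ times a variable whose conditional mean is at most some $c(\theta)<\infty$.

By the first claim, the number of cycles has mean at most $1/p(\theta)$. By the second, $\sum_{t<T}e_t^\top Se_t/\ln(T+2)\to\mathcal C(\theta)$ almost surely. By the third, the supremum of this ratio over $T$ is integrable. Dominated convergence completes the proof. ■

### D. Consequences

Theorems 4.3 and 5.5 solve Problem 1. Both remain true if $N$ is replaced by a larger closed null set. So, under CI, the constant $\mathcal C$ does not depend on the choice of $N$, up to null sets. They also settle the question of attainability.

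*Corollary 5.6:* Assume (A1) and (A2). Some policy has $R_T(\theta)=O(\ln T)$ at a.e. $\theta$ if and only if CI holds a.e. In that case, for a.e. $\theta$, the optimal constant equals the Cramér-Rao constant $\mathcal C_0$ if and only if every alias satisfies

$$\tfrac12\operatorname{tr}(\Delta M_0\Delta^\top)\ge1+\tfrac r2-\lambda(\theta,\theta').$$

*Proof:* Combine the two theorems. Since $S\succ0$, we have $\mathcal C=\mathcal C_0$ exactly when $M_0$ is feasible in (6). ■

*Example 5.7 (Unknown control direction):* Let $n=m=1$, $Q=R=1$, $A=a\in[-2,2]$ and $B=\pm1$. Then $r=1$ and CI holds. For $B=1$,

$$K(a)=-\frac{a^2-2+\sqrt{a^4+4}}{2a}.$$

The only other plant with $D=0$ is $(a+2K(a),-1)$. It lies in $\Theta\setminus N$ for a.e. $a$. If it had the same gain, it would have the same $F$ and $P$, and the identity $K=-BPF$ would force $K=0$. So it is an alias for a.e. $a$, with $\lambda=1/2$ and $\Delta=-2$. Therefore

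$$\mathcal C=S\max\{(\partial_aK)^2,\tfrac12\}=\max(\mathcal C_0,\mathcal C_1).$$

The two terms cross at $|a|\approx0.76$. Above this value, the errors made in estimating $a$ carry enough information to learn the sign of $B$ at no leading order cost. Below it, the Cramér-Rao bound is unattainable, although the Fisher information is nonsingular.

*Example 5.8 (Singular aliases):* Let $n=1$, $m=k\ge2$, $Q=1$ and $R=I$. For $\theta\in[1,2]$ put

$$K=(\theta,\theta^2,\dots,\theta^k)^\top,\qquad P=\tfrac43(1+|K|^2),\qquad B=-2K^\top/P,\qquad A=\tfrac12-BK .$$

Then $F=1/2$, $K=-B^\top PF$ and $P=1+|K|^2+F^2P$, so $K$ is the optimal gain. On a second copy of $[1,2]$, define $(A',B')$ by the polynomial identity in $\theta$

$$A'+B'K(\theta)=\tfrac12+\epsilon(\theta'-\theta)^k .$$

For small $\epsilon>0$ these plants are stable, their gains are $O(\epsilon)$, and (A1) holds. On the first box $L=-B\,\partial K>0$, and on the second $L=\epsilon k\theta'^{\,k-1}+O(\epsilon^2)\neq0$. So $r=1$ and CI holds.

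Take $\theta$ in the first box. Within that box, $G=B'(K-K')$ vanishes only at $\theta'=\theta$. For a.e. $\theta$, the only alias is thus the point $\theta'=\theta$ of the second box, where $\lambda=1/(2k)$. There $B'\partial K=0$. Since $M_0=\partial K\,\partial K^\top/(B\,\partial K)^2$, we have $\Delta M_0\Delta^\top=1$. The program (6) gives

$$\mathcal C=\mathcal C_0+\Big(1-\frac1{2k}\Big)\mathcal C_1 .$$

The dimension of $\Theta$, the rank $r$ and the zero set of $D$ are the same for every $k$. Only the order of contact changes. With the classical threshold one in (6), the value would be $\mathcal C_0+\mathcal C_1/2$, which is not attainable.

If the second box is replaced by the single plant $(1/2,0)$, whose actuator has failed, then $\lambda=0$ and $\mathcal C=\mathcal C_0+\mathcal C_1$.

*Remark 5.9:* Suppose that $\Theta$ is one box, the parametrization is affine and CI holds a.e. If $\theta\notin N$ and $D(\theta,\theta')=0$, then $D(\theta,\cdot)$ vanishes on the segment from $\theta$ to $\theta'$. The gain is constant on this segment near $\theta$ by Lemma 3.1, and on all of it by analyticity. So there are no aliases, and $\mathcal C=\mathcal C_0$.

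## VI. Discussion

The estimation view of [1] and the testing view of [2] constrain the same matrix, the accumulated input error. Combining the two classical constraints is still not enough. The controller settles on one of polynomially many closed loops, and this raises the information needed to reject an alias by an amount that depends on its singularity.

The results have limits. They hold at almost every system, and the policy carries no guarantee on the exceptional null set. The lower bound concerns upper limits along prescribed sequences of horizons, not the lower limit. The policy proves existence, and we claim neither computational efficiency nor a useful finite time bound.

Finally, the semidefinite form of (6) uses the Gaussian assumption, which makes information quadratic in the input error. For the general noise densities considered in [1], large and small probes need not be equally efficient, and we have not determined the optimal constant.
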